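# The cost of approximating the minimum-norm common fixed point of a gradient semigroup

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterations for the minimum-norm common fixed point $x^*$ of a nonexpansive semigroup restart the semigroup at every step. We determine how many restarts and how much running time are needed for the gradient flow of a convex function on an infinite-dimensional Hilbert space. We assume $\|x^*\|\le1$ and $f-\min f\ge\mu\operatorname{dist}(\cdot,\arg\min f)^p$ with $p>2$, which makes the flow uniformly asymptotically regular. With $N$ restarts and unlimited time, the minimax error is exactly $1/\sqrt{N+1}$, even for randomized algorithms that see entire trajectories. With total time $\tau$, its square is $\min\{1,\,N^{-1}+(\mu N\tau)^{-1/(p-1)}\}$ up to factors depending only on $p$. One deterministic iteration, which uses neither $p$ nor $\mu$, gives both upper bounds.

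**AMS subject classifications:** 47H20, 47J25, 90C25, 90C60

**Key words:** minimum-norm fixed point, uniformly asymptotically regular semigroup, gradient flow, oracle complexity

## 1. Introduction

Let $\{T_t\mid t\ge0\}$ be a semigroup of nonexpansive operators on a closed convex subset $C$ of a real Hilbert space $H$, with common fixed point set $F\neq\emptyset$. Write $P_\Omega$ for the metric projection onto a closed convex set $\Omega$. We consider the problem

$$\text{find } x^*:=P_F0. \tag{1}$$

Following Halpern [10], Aleyner and Censor [1] approximated $P_Fu$, for $u\in C$, by

$$x_{n+1}=\alpha_nu+(1-\alpha_n)T_{r_n}x_n.$$

This solves (1) when $0\in C$. To cover the case $0\notin C$, Tang, Cai and Liu [16] used the projection step of Liu and Cui [13] and introduced

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nP_C\big((1-t_n)T_{r_n}x_n\big). \tag{2}$$

They proved that $x_n\to x^*$ for suitable parameters, with $r_n\to\infty$, if the semigroup is uniformly asymptotically regular in the sense that

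$$\omega(r):=\sup_{s\ge0}\ \sup_{x\in C}\|T_sT_rx-T_rx\|\to0\quad\text{as }r\to\infty. \tag{3}$$

Under (3), one long run of the semigroup already ends near $F$. The remaining steps of (2) serve to select the right point of $F$. This suggests a question: *how many restarts, and how much running time, does the selection require?*

We answer it for gradient flows. For $p>2$ and $\mu>0$, let $\mathcal F(p,\mu)$ consist of the proper lower semicontinuous convex functions $f$ on $H$ with $F=\arg\min f\ne\emptyset$ and

$$f(x)-\min f\ge\mu\operatorname{dist}(x,F)^p\quad\text{for all }x\in H. \tag{4}$$

The inclusion $-\dot u\in\partial f(u)$ generates a nonexpansive semigroup on $C=\overline{\operatorname{dom}f}$. Its common fixed point set is $F$, and it satisfies (3) by Lemma 1 below.

**Remark 1.** The implicit Euler step of this flow needs no restarts. If $x=(I+r\partial f)^{-1}0$, the subgradient inequality and (4) give

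$$\|x-x^*\|^2\le\|x^*\|\operatorname{dist}(x,F)-r\mu\operatorname{dist}(x,F)^p,$$

so $x\to x^*$ as $r\to\infty$. We shall see that the exact flow is a much weaker tool.

The closest quantitative results concern other kinds of information. For a single nonexpansive map, Lieder [12] obtained the sharp residual bound for Halpern's iteration, and Park and Ryu [15] proved it optimal among deterministic methods. A residual bound alone does not control the distance to $x^*$. Barros, Behling, Guigues and Santos [3] bounded that distance for Halpern iterations of projection-type operators in $\mathbb R^n$ under Hölder error bounds; a linear error bound gives $O(N^{-1/2})$. Attouch, Balhag, Chbani and Riahi [2] reached $x^*$ by adding inertia and a vanishing Tikhonov term to the differential equation. In our problem the equation cannot be altered. I know of no earlier complexity bounds for (1) in which the algorithm may follow the exact flow.

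We propose the following iteration. Fix $r>0$, put $y_0=z_0=0$ and $\theta_k=5/(k+5)$, and set

$$\begin{aligned}
x_k&=\frac{k}{k+1}\,z_k,\\
y_{k+1}&=T_rP_C\big((1-\theta_k)y_k+\theta_kx_k\big),\\
z_{k+1}&=y_k+\theta_k^{-1}(y_{k+1}-y_k).
\end{aligned}\tag{5}$$

It combines Halpern's anchoring with Nesterov's momentum in the form used in [4, 6]. We bound its error and prove two matching lower bounds for all algorithms in infinite dimension. The first shows that no amount of running time can replace restarts. The second gives the trade-off between the two resources. We also show that (2) does not attain this trade-off.

## 2. Preliminaries

A *trajectory of $f$* is a curve $u(t)=T_tx$. We use the following facts from [5, Chapter III]. The trajectory from $x\in C$ is the unique continuous curve, locally absolutely continuous on $(0,\infty)$, with $u(0)=x$ and $-\dot u\in\partial f(u)$ almost everywhere. The function $f\circ u$ is locally absolutely continuous on $(0,\infty)$, with derivative $-\|\dot u\|^2$. A trajectory that reaches a minimizer stays there.

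**Definition 1.** An *algorithm with $N$ restarts and total time $\tau\in(0,\infty]$* acts as follows. For $i=1,\dots,N$ it chooses a point $q_i\in H$ and a duration $s_i\in[0,\infty]$, and receives the arc $s\mapsto T_sP_Cq_i$ up to time $s_i$. It then outputs $\hat x\in H$. Its choices are measurable functions of a random seed and the earlier answers, and always satisfy $\sum_is_i\le\tau$. For $H$ separable and infinite-dimensional, put

$$\mathcal E(N,\tau)=\inf_{\text{algorithms}}\ \sup\big\{\mathbb E\|\hat x-x^*\| : f\in\mathcal F(p,\mu),\ \|x^*\|\le1\big\}.$$

**Lemma 1.** *Let $f\in\mathcal F(p,\mu)$, $q\in H$, $r>0$ and $y=T_rP_Cq$. Then*

$$2r\big(f(y)-f(w)\big)\le\|q-w\|^2-\|y-w\|^2\quad\text{for all }w\in\operatorname{dom}f. \tag{6}$$

*Moreover, $\omega(r)\le2((p-2)\mu r)^{-1/(p-2)}$.*

**Proof.** Let $u(t)=T_tP_Cq$. For almost every $t\le r$,

$$\tfrac{d}{dt}\tfrac12\|u-w\|^2\le f(w)-f(u)\le f(w)-f(y).$$

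Integration and $\|P_Cq-w\|\le\|q-w\|$ give (6). Next, $\delta=\operatorname{dist}(u,F)$ satisfies $\delta\dot\delta=\langle\dot u,u-P_Fu\rangle\le-\mu\delta^p$. Hence $\delta(r)\le((p-2)\mu r)^{-1/(p-2)}$. Finally, $\|T_sy-y\|\le2\operatorname{dist}(y,F)$ by nonexpansiveness. □

**Lemma 2.** *Let $f\le\tilde f$ be proper, lower semicontinuous and convex. If $f=\tilde f$ along an arc of a trajectory of $f$, then this arc is also part of a trajectory of $\tilde f$.*

**Proof.** Wherever $f(x)=\tilde f(x)$, we have $\partial f(x)\subset\partial\tilde f(x)$. □

The next lemma provides a planar gradient flow that almost reflects the negative horizontal axis onto the positive one. Turning a vector with little loss of length is a device familiar from Hundal's example [11]. For spiralling orbits of planar convex functions, see [7].

**Lemma 3.** *Let $1/2<\rho<1$. There are constants $c,L,B>0$, $\lambda\in(0,1)$ and a sublinear function $h:\mathbb R^2\to\mathbb R$ such that, with $g=\max\{h,0\}$, the following hold.*

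*(i) Every subgradient $\xi$ of $h$ has $\|\xi\|\le L$ and $\xi_1\le-c$. Also $\lambda L^2\le\rho c^2$.*

*(ii) $g(\sigma,0)=0$ if $\sigma\ge0$, and $g(\sigma,\zeta)>0$ if $\sigma<0$.*

*(iii) Let $\eta>0$, and let $z=(\sigma,\zeta)$ be a trajectory of $g$ with $|\zeta(0)|\le\eta$. If $|\zeta'|\le\eta$ and $\sigma'\ge\sigma(0)+B\eta$, then*

$$\lambda\, g\big(\sigma'+\rho(\sigma(s)-\sigma(0)),\,\zeta'\big)\le g(z(s))\quad\text{for all }s\ge0.$$

**Proof.** Choose $K$ so large that $\phi_1=\arctan(2/K)$ satisfies

$$e^{-\pi/K}\cos\phi_1\ge1/\rho-1.$$

Write $v(\phi)=(\cos\phi,\sin\phi)$ and define

$$\gamma(\phi)=e^{K\phi}\big(v(\phi)+Kv'(\phi)\big),\qquad h(z)=\max_{\phi_1\le\phi\le\pi}\langle\gamma(\phi),z\rangle.$$

The first coordinate $e^{K\phi}(\cos\phi-K\sin\phi)$ of $\gamma$ is negative on $[\phi_1,\pi]$. Compactness gives $c$ and $L$. Put

$$\lambda=\min\{\rho c^2/L^2,\ e^{-K\pi-\pi/K}\},\qquad B=1+\frac{2L}{c\lambda}.$$

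Then (i) holds, and in particular

$$h\big(z+(s,0)\big)\le h(z)-cs\quad\text{for }s\ge0. \tag{7}$$

Assertion (ii) follows from (7) and the fact that $\gamma(\pi-\arctan K)$ is a positive multiple of $(-1,0)$.

To prove (iii), put $\sigma_0=\sigma(0)$ and let $\bar z=(\bar\sigma,\bar\zeta)$ be the trajectory from $(\sigma_0,0)$. By (i), $\bar\sigma$ is nondecreasing. We claim that

$$\lambda\, g\big(\sigma_0+\rho(\bar\sigma(s)-\sigma_0),0\big)\le g(\bar z(s)). \tag{8}$$

This is trivial for $\sigma_0\ge0$, so by homogeneity we may take $\sigma_0=-1$. For $\phi,\chi\in[\phi_1,\pi]$,

$$\frac{d}{d\phi}\langle\gamma(\phi),v(\chi)\rangle=(1+K^2)e^{K\phi}\sin(\chi-\phi).$$

Thus $g(v(\chi))=e^{K\chi}$, and $\gamma(\chi)$ is a subgradient of $g$ along the ray through $v(\chi)$.

The derivative of the spiral $\phi\mapsto e^{(\phi-\pi)/K}v(\phi)$ is a positive multiple of $\gamma(\phi)$. Hence $\bar z$ begins by traversing this spiral from $\phi=\pi$ to $\phi=\phi_1$. On this arc the right side of (8) is at least $e^{-\pi/K}$, while the left side is at most $\lambda g(-1,0)=\lambda e^{K\pi}$. From the end of the arc onwards, $\bar\sigma\ge1/\rho-1$, so the left side vanishes. This proves (8).

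Nonexpansiveness gives $\|z(s)-\bar z(s)\|\le\eta$. By (7), (8) and the Lipschitz bound,

$$\begin{aligned}
h\big(\sigma'+\rho(\sigma(s)-\sigma_0),\zeta'\big)&\le\lambda^{-1}g(\bar z(s))+L\eta-c(B-1)\eta\\
&\le\lambda^{-1}g(z(s))+\big(L/\lambda+L-c(B-1)\big)\eta\\
&\le\lambda^{-1}g(z(s)).
\end{aligned}$$

The last expression is nonnegative, so (iii) follows. □

We finish with a version of the resisting oracle argument of Nemirovski and Yudin [14]. The tolerance for small correlations is in the spirit of [9, 17].

Consider orthonormal systems in a fixed infinite-dimensional closed subspace of $H$, divided into *blocks* $\mathcal B_1,\dots,\mathcal B_m$ of fixed finite size. Let $Q_k$ be the orthogonal projection onto the span of $\mathcal B_{k+1},\dots,\mathcal B_m$. Suppose that each such system determines proper lower semicontinuous convex functions $f_1,\dots,f_m$, where $f_k$ depends only on $\mathcal B_1,\dots,\mathcal B_k$. Suppose also that all their domains have the same fixed closure $C$.

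**Lemma 4.** *Let $\eta>0$, and let $\nu$ be a measurable function of the duration with positive integer values. Assume the following for every system:*

*(R) If $\|Q_kq\|\le\eta$ and $k+\nu(s)\le m$, then the trajectories of $f_{k+\nu(s)}$ and $f_m$ from $P_Cq$ agree up to time $s$.*

*Consider an algorithm that always satisfies $\sum_i\nu(s_i)\le n<m$, and let $\varepsilon>0$. Then there is a system for which the output on $f_m$ satisfies $\|Q_n\hat x\|\le\eta$ with probability at least $1-\varepsilon$.*

**Proof.** Define a simulated run by putting $k_0=0$ and $k_i=k_{i-1}+\nu(s_i)$, and answering query $i$ with the flow of $f_{k_i}$. Denote its output by $q_{N+1}$. For each $j$, the random vectors

$$q_i\mathbf 1_{\{k_{i-1}<j\}},\qquad 1\le i\le N+1,$$

depend only on the seed and on $\mathcal B_1,\dots,\mathcal B_{j-1}$.

Choose the blocks successively. Given the first $j-1$, take an infinite orthonormal sequence in the given subspace, orthogonal to them. Its inner products with the above vectors tend to zero for every seed, and hence in probability. We can therefore select $\mathcal B_j$ from this sequence so that, with probability at least $1-\varepsilon/m$, all those vectors have projections of norm at most $\eta/\sqrt m$ onto its span.

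With probability at least $1-\varepsilon$ we then have $\|Q_{k_{i-1}}q_i\|\le\eta$ for all $i\le N+1$. On this event, (R) and induction show that the simulated run is the true run on $f_m$. Since $k_N\le n$, the conclusion follows. □

## 3. Main results

Throughout this section $p>2$, $\mu>0$, $N\ge1$ and $\beta=1/(p-1)$.

**Theorem 1.** *Let $H$ be any real Hilbert space, $f\in\mathcal F(p,\mu)$ and $d=\|x^*\|$. Iteration (5) satisfies*

$$\|x_N-x^*\|^2\le\frac{d^2}{N+1}+\frac{2(p-1)}{p-2}\,d\left(\frac{15d}{\mu rN^2}\right)^{\beta}.$$

**Proof.** The proof has three steps. For $k\ge1$, write $G_k=f(y_k)-\min f$ and $\delta_k=\operatorname{dist}(y_k,F)$. For $k\ge0$, put

$$E_k=(k+1)^2\|x_k-x^*\|^2=\|k(z_k-x^*)-x^*\|^2.$$

**Step 1.** We derive a one-step inequality. Apply (6) with $q=(1-\theta_k)y_k+\theta_kx_k$ and $w=(1-\theta_k)y_k+\theta_kx^*$. Convexity gives

$$2r\big(G_{k+1}-(1-\theta_k)G_k\big)\le\theta_k^2\big(\|x_k-x^*\|^2-\|z_{k+1}-x^*\|^2\big),$$

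where the term with $G_0$ is absent because $\theta_0=1$. Multiplying by $(k+1)^2/\theta_k^2$ and expanding $E_{k+1}$, we obtain

$$\begin{aligned}
E_{k+1}\le{}&E_k+d^2+2(k+1)\langle x^*,x^*-z_{k+1}\rangle\\
&-\frac{2r}{25}(k+1)^2\big((k+5)^2G_{k+1}-k(k+5)G_k\big).
\end{aligned}\tag{9}$$

**Step 2.** We sum (9) over $0\le k<N$. Put $M=N(N+4)$ and $a_k=\langle x^*,x^*-y_k\rangle$. Since $5z_k=(k+4)y_k-(k-1)y_{k-1}$,

$$5\sum_{k=1}^Nk\langle x^*,x^*-z_k\rangle=3\sum_{k=1}^{N-1}ka_k+Ma_N.$$

Apart from the factor $-2r/25$, the coefficient of $G_N$ in the sum is $M^2$. For $1\le k<N$, that of $G_k$ is

$$k^2(k+4)^2-k(k+1)^2(k+5)=k(k^2+5k-5)\ge k^3.$$

Since $\langle x^*,x^*-P_Fy_k\rangle\le0$, we have $a_k\le d\delta_k$. Also $G_k\ge\mu\delta_k^p$ and $E_0=d^2$. Therefore

$$E_N\le(N+1)d^2+\frac2{25}\sum_{k=1}^{N-1}k\big(15d\delta_k-\mu rk^2\delta_k^p\big)+\frac{2M}{25}\big(5d\delta_N-\mu rM\delta_N^p\big).$$

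**Step 3.** We eliminate the $\delta_k$. For $A,\delta\ge0$ and $A'>0$ we have $A\delta-A'\delta^p\le A(A/A')^\beta$. Moreover,

$$\sum_{k=1}^{N-1}k^{1-2\beta}\le\frac{N^{2-2\beta}}{2-2\beta},\qquad N^2\le M\le\tfrac43(N+1)^2.$$

It follows that

$$\frac{E_N}{(N+1)^2}\le\frac{d^2}{N+1}+\left(\frac{3}{5(1-\beta)}+\frac8{15}\right)d\left(\frac{15d}{\mu rN^2}\right)^\beta.$$

The bracketed constant is at most $2/(1-\beta)=2(p-1)/(p-2)$. □

In Theorems 2 and 3, $H$ is separable and infinite-dimensional.

**Theorem 2.** *For every algorithm with $N$ restarts and unlimited time, and every $\varepsilon\in(0,1)$, there is a continuous function $f:H\to\mathbb R$ in $\mathcal F(p,\mu)$ with $\|x^*\|\le1$ such that*

$$\|\hat x-x^*\|\ge\frac{1-\varepsilon}{\sqrt{N+1}}$$

*with probability at least $1-\varepsilon$. Moreover, $f$ can be chosen so that every trajectory reaches $F$ by time $1$.*

**Proof.** The proof has five steps. The idea is to give the function many constraints, and to let the flow overshoot one of them so far that it never meets the later ones.

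**Step 1.** We construct the functions. Fix $\rho\in(1/2,1)$, $m>N$ and $\eta>0$, to be specified in Step 5, and take the objects of Lemma 3. The blocks are $\mathcal B_j=\{b_j,w_j\}$.

The matrix with diagonal entries $1$ and other entries $\rho$ is positive definite. Its Cholesky factor gives unit vectors $n_1,\dots,n_m$ with

$$\langle n_i,n_j\rangle=\rho\quad(i\ne j),\qquad \operatorname{span}\{n_1,\dots,n_k\}=\operatorname{span}\{b_1,\dots,b_k\},$$

where $n_j$ depends only on $b_1,\dots,b_j$. Put

$$D_k=\frac{k}{1+(k-1)\rho},\qquad a=D_m^{-1/2},\qquad\theta=(B+1)\eta,$$

and define

$$\pi_jx=\big(\langle n_j,x\rangle-a+j\theta,\ \langle w_j,x\rangle\big),\qquad\varphi_j=\lambda^jg\circ\pi_j,\qquad\Phi_k=\max_{j\le k}\varphi_j,$$

with $\Phi_0=0$.

For $j>k+1$, the vector $n_j-n_{k+1}$ has norm at most $1$ and is orthogonal to $n_1,\dots,n_k$. It thus lies in the range of $Q_k$. Consequently, if $\|Q_kx\|\le\eta$, then the first coordinate of $\pi_jx$ exceeds that of $\pi_{k+1}x$ by at least $B\eta$, and both second coordinates have modulus at most $\eta$. So Lemma 3(iii) applies with

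$$z(0)=\pi_{k+1}x,\qquad(\sigma',\zeta')=\pi_jx. \tag{10}$$

**Step 2.** We show that if $k<m$ and $\|Q_kx\|\le\eta$, then $\Phi_m=\Phi_{k+1}$ along the trajectory of $\Phi_{k+1}$ from $x$.

First follow the trajectory of $\Phi_k$ from $x$. Its velocity lies in the span of the first $k$ blocks, so its projection under $Q_k$ is constant. By (10) and Lemma 3(iii) at $s=0$, we have $\varphi_j\le\varphi_{k+1}$ along it for all $j>k+1$. Hence $\Phi_m=\Phi_k$ until the first point $x'$ at which $\varphi_{k+1}\ge\Phi_k$. If there is no such point, Lemma 2 finishes the argument.

From $x'$, follow the trajectory $u$ of $\varphi_{k+1}$. It moves parallel to the plane spanned by the orthonormal vectors $n_{k+1},w_{k+1}$. In the time variable $s=\lambda^{k+1}t$, the curve $z=(\sigma,\zeta)=\pi_{k+1}u$ is a trajectory of $g$, and

$$\pi_ju=\pi_jx'+\big(\rho(\sigma(s)-\sigma(0)),0\big)\quad\text{for }j\neq k+1.$$

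For $j>k+1$, Lemma 3(iii), applied through (10) at $x'$, gives $\varphi_j(u)\le\varphi_{k+1}(u)$ at all times.

Now let $j\le k$. Up to the first time at which $g(z)=0$, Lemma 3(i) gives

$$\sigma(s)-\sigma(0)\ge cs,\qquad g(z(s))\ge g(z(0))-L^2s.$$

Using (7) and $\lambda L^2\le\rho c^2$, we find

$$\lambda^jh(\pi_ju)\le\varphi_{k+1}(x')-\lambda^k\rho c^2s\le\varphi_{k+1}(x')-\lambda^{k+1}L^2s\le\varphi_{k+1}(u).$$

After that time $u$ is constant. Thus $\Phi_m=\varphi_{k+1}$ along all of $u$. By Lemma 2, the concatenated curve is the trajectory of $\Phi_{k+1}$ from $x$. This proves the claim.

**Step 3.** We arrange the growth condition and finite arrival time. Put $c'=\lambda^m\rho c$ and $F=\{\Phi_m=0\}$. By (7),

$$\Phi_m(x+sn_1)\le\max\{\Phi_m(x)-c's,0\}\quad\text{for }s\ge0.$$

Hence $F\neq\emptyset$ and $\Phi_m\ge c'\operatorname{dist}(\cdot,F)$. Also, every subgradient of $\Phi_m$ outside $F$ has norm at least $c'$.

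Let $\psi(s)=\Lambda(s+s^p)$, $f_k=\psi\circ\Phi_k$ and $f=f_m$. For large $\Lambda$, condition (4) holds. Along a trajectory of $f$ outside $F$,

$$\tfrac{d}{dt}\Phi_m\le-(c')^2\psi'(\Phi_m).$$

The arrival time is therefore at most $(c')^{-2}\int_0^\infty ds/\psi'(s)$. This is finite because $p>2$, and it is at most $1$ for large $\Lambda$.

Trajectories of $f_k$ are reparametrized trajectories of $\Phi_k$. So Step 2 and Lemma 2 give (R), with $C=H$ and $\nu\equiv1$.

**Step 4.** We locate $x^*$. Let

$$F'=\{x:\langle n_j,x\rangle\ge a-j\theta\ \text{ for all }j\}.$$

By Lemma 3(ii), $F\subset F'$ and $F'\cap\operatorname{span}\{n_j\}\subset F$. Since $P_{F'}0$ lies in that span, $x^*=P_{F'}0$.

The vector

$$v_k=\frac{a}{1+(k-1)\rho}\sum_{j\le k}n_j$$

satisfies $\langle n_j,v_k\rangle=a$ for $j\le k$, and $\|v_k\|^2=D_k/D_m$. As $v_m\in F'$, we get $\|x^*\|\le1$.

For small $\eta$, the solution of $\langle n_j,x\rangle=a-j\theta$, $1\le j\le m$, in $\operatorname{span}\{n_j\}$ has positive coefficients, because $v_m$ does. It therefore equals $x^*$, and $x^*\to v_m$ as $\eta\to0$. The projection of $v_m$ onto $\operatorname{span}\{n_1,\dots,n_N\}$ is $v_N$. Hence

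$$\lim_{\eta\to0}\|Q_Nx^*\|^2=1-\frac{D_N}{D_m}.$$

None of these norms depends on the choice of blocks.

**Step 5.** We choose the parameters. As $m\to\infty$,

$$1-\frac{D_N}{D_m}\to\frac{1-\rho}{1+(N-1)\rho},$$

and this tends to $1/(N+1)$ as $\rho\downarrow1/2$. Choose $\rho$, then $m$, and then $\eta$ so that

$$\|Q_Nx^*\|-\eta\ge\frac{1-\varepsilon}{\sqrt{N+1}}.$$

Lemma 4 with $n=N$ supplies blocks for which $\|Q_N\hat x\|\le\eta$ with probability at least $1-\varepsilon$. On that event, $\|\hat x-x^*\|\ge\|Q_Nx^*\|-\eta$. □

The second lower bound adapts the maximum of shifted coordinates used in [9, 14].

**Theorem 3.** *For every algorithm with $N$ restarts and total time $\tau<\infty$, and every $\varepsilon\in(0,1)$, there is $f\in\mathcal F(p,\mu)$ with $\|x^*\|\le1$, whose domain is a half-space, such that*

$$\|\hat x-x^*\|^2\ge2^{-14}\min\{1,(\mu N\tau)^{-\beta}\}$$

*with probability at least $1-\varepsilon$.*

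**Proof.** The proof has three steps.

**Step 1.** We construct the functions and locate $x^*$. Put

$$m=4N,\qquad\Delta=\tfrac12\min\{1,(128p\mu N\tau)^{-\beta}\},\qquad\kappa=\sqrt{2m\Delta},\qquad\theta=\frac{\Delta}{2m}.$$

Fix a unit vector $e_0$, and take blocks $\mathcal B_j=\{e_j\}$ orthogonal to it. Write $x^j=\langle x,e_j\rangle$, and define

$$C=\{x:x^0\ge1-\Delta\},\qquad\ell_j(x)=1-x^0-\kappa x^j-j\theta,\qquad\Psi_k=\max\{0,\ell_1,\dots,\ell_k\}.$$

Let $f_k=\mu\Psi_k^p$ on $C$ and $f_k=+\infty$ elsewhere, and let $f=f_m$. For $x\in C$, the point $x+\Psi_m(x)e_0$ minimizes $f$. Hence $f\in\mathcal F(p,\mu)$.

Among the minimizers with $x^0=1-s$, where $s\le\Delta$, the least squared norm is

$$(1-s)^2+\kappa^{-2}\sum_{j=1}^m(s-j\theta)_+^2.$$

Its derivative in $s$ is at most $-2(1-\Delta)+2m\Delta/\kappa^2\le0$. Thus $(x^*)^0=1-\Delta$ and $(x^*)^j=(\Delta-j\theta)/\kappa\ge\Delta/(2\kappa)$ for $1\le j\le m$. It follows that

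$$\|x^*\|^2\le(1-\Delta)^2+\Delta/2\le1,\qquad\|Q_{2N}x^*\|^2\ge\Delta/16. \tag{11}$$

**Step 2.** We verify (R) for $0<\eta\le\theta/(4\kappa)$, with

$$\nu(s)=1+\lfloor8m^2\Lambda s\rfloor,\qquad\Lambda=p\mu(2\Delta)^{p-1}.$$

Let $\|Q_kq\|\le\eta$ and $k'=k+\nu(s)\le m$. The projection $P_C$ changes only the coordinate $x^0$. The trajectory $u$ of $\mu\Psi_{k'}^p$ from $P_Cq$ satisfies

$$\dot u=\sum_{j\le k'}\gamma_j(t)(e_0+\kappa e_j),\qquad\gamma_j\ge0,\qquad\sum_j\gamma_j=p\mu\Psi_{k'}(u)^{p-1},$$

where $\gamma_j>0$ only if $\ell_j(u)=\Psi_{k'}(u)$. In particular, its coordinates are nondecreasing, and it stays in $C$.

For $j>k$ we therefore have $\ell_j(u)\le\Delta+\kappa\eta\le2\Delta$. Consequently $\sum_{k<j\le k'}\gamma_j\le\Lambda$ almost everywhere. Some $j\in(k,k']$ thus satisfies

$$\kappa^2\int_0^s\gamma_j\,dt\le\frac{\kappa^2\Lambda s}{\nu(s)}\le\frac{\kappa^2}{8m^2}=\frac\theta2.$$

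For every $i>k'$, the coordinate $u^i$ is constant, and on $[0,s]$ we obtain

$$\ell_j(u)-\ell_i(u)\ge\theta-2\kappa\eta-\theta/2\ge0.$$

Hence $\Psi_m=\Psi_{k'}$ along this arc. By Lemma 2, it belongs to a trajectory of both $f_{k'}$ and $f_m$.

**Step 3.** We count the blocks used. By the choice of $\Delta$,

$$\sum_i\nu(s_i)\le N+128N^2\Lambda\tau\le2N.$$

Apply Lemma 4 with $n=2N$ and $\eta$ sufficiently small. By (11), with probability at least $1-\varepsilon$,

$$\|\hat x-x^*\|^2\ge\big(\sqrt\Delta/4-\eta\big)^2\ge\Delta/32.$$

Since $(128p)^\beta\le256$, the theorem follows. □

**Corollary 1.** *Let $H$ be separable and infinite-dimensional, and let $p>2$. Then*

$$\mathcal E(N,\infty)=\frac1{\sqrt{N+1}}.$$

*For $\tau<\infty$, put $\mathcal R=\min\{1,\ (N+1)^{-1}+(\mu N\tau)^{-\beta}\}$. Then*

$$2^{-15}\,\mathcal R\le\mathcal E(N,\tau)^2\le\frac{30(p-1)}{p-2}\,\mathcal R.$$

**Proof.** For the upper bounds, use Theorem 1 with $r\to\infty$ or $r=\tau/N$, or output $0$. For the lower bounds, let $\varepsilon\to0$ in Theorems 2 and 3. □

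Finally, iteration (2) cannot gain the factor $N$ that multiplies $\tau$ in Corollary 1.

**Proposition 1.** *For each $\tau>0$ there is $f\in\mathcal F(p,\mu)$ on $\mathbb R^2$, with $\|x^*\|\le1$, having the following property. If (2) starts at $P_C0$, with any $\alpha_n,t_n\in[0,1]$ and $\sum_{n<N}r_n\le\tau$, then*

$$\|x_N-x^*\|^2\ge\tfrac1{64}\min\{1,(\mu\tau)^{-\beta}\}.$$

**Proof.** Use the function of Theorem 3 with

$$m=1,\qquad\theta=0,\qquad\Delta=\min\{1/2,(4p\mu\tau)^{-\beta}\},\qquad\kappa=\sqrt{2\Delta}.$$

The same computation gives $x^*=(1-\Delta,\kappa/2)$. On $C\cap\{x^1\ge0\}$, the flow increases $x^1$ at a rate between $0$ and $\kappa p\mu\Delta^{p-1}$. The other operations in (2) preserve any bound of the form $0\le x^1\le b$. Hence

$$0\le x_N^1\le\kappa p\mu\Delta^{p-1}\tau\le\kappa/4.$$

The squared error is at least $\kappa^2/16=\Delta/8$, and $(4p)^\beta\le8$. □

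**Remark 2.** Fix $p$ and let the target error $\varepsilon$ be small. With the optimal order $N\asymp\varepsilon^{-2}$ of restarts, iteration (5) needs total time of order $\mu^{-1}\varepsilon^{-2(p-2)}$. In the worst case, iteration (2) started at $P_C0$ needs at least a constant times $\mu^{-1}\varepsilon^{-2(p-1)}$. If every run has a fixed length $r$, the optimal error has order $N^{-1/2}$ for $2<p\le3$, and order $N^{-1/(p-1)}$ for $p\ge3$.

**Remark 3.** When time is unlimited, no semigroup satisfying (3) is harder than a gradient flow. Indeed, (3) implies $\operatorname{dist}(T_rx,F)\le\omega(r)$. Halpern's iteration $x_0=0$, $x_k=\frac{k}{k+1}T_rP_Cx_{k-1}$ then gives

$$(k+1)^2\|x_k-x^*\|^2\le k^2\|x_{k-1}-x^*\|^2+2kd\,\omega(r)+d^2,$$

so $\|x_N-x^*\|^2\le d^2/(N+1)+d\,\omega(r)$.

**Remark 4.** It is known that gradient descent on a convex function need not select the minimum-norm minimizer [8]. Theorem 2 measures the cost of correcting this bias for the exact flow by restarting it. Theorems 2 and 3 use nonsmooth functions and arbitrarily many dimensions. They make no assertion about smooth functions or a fixed finite dimension.
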